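# Worst-case complexity of splitting preconditioners with scalar parameters for Stokes problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The HSS, simplified HSS (SHSS), block product (BP) and SIMPLE preconditioners for Stokes problems are assembled from products with $A$, $B$, $B^T$ and solves with $\alpha I+A$ and $\beta I+BB^T$, where $\alpha,\beta\ge0$. We determine how fast any method of this kind can be in the worst case over flow domains. The setting is the staggered finite difference scheme with no-slip walls, a zero initial guess and exact arithmetic. All scalars may be chosen with knowledge of the solution.

For large $K$ and any prescribed bound on the total number of operations, there is a domain with $\operatorname{cond}(A)\le K$ on which no such method beats the Chebyshev rate for $K/5$ per pressure solve. SHSS with conjugate gradients attains the rate for $K$ on every such domain. On planar domains with $N$ cells, the optimal number of operations at fixed tolerance is $N^{1/3}$ up to logarithmic factors. SHSS attains this order, while BP can need order $N$. In three dimensions the optimal exponent is $1/4$ when the inner solves are inexact.

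*Key words:* saddle point problems, splitting preconditioner, optimal parameter, lower bound, Krylov subspace method

*MSC:* 65F08, 65F10, 65N22, 65Y20

## 1. Introduction

We study the saddle point system

$$
\mathcal A\begin{bmatrix}u\\p\end{bmatrix}:=
\begin{bmatrix}A&B^T\\-B&0\end{bmatrix}\begin{bmatrix}u\\p\end{bmatrix}
=\begin{bmatrix}f\\g\end{bmatrix}\tag{1.1}
$$

obtained from the Stokes equations. Here $A$ is the discrete vector Laplacian and $B^T$ is the discrete gradient. Put $L=BB^T$ and $S=BA^{-1}B^T$.

Many preconditioners for (1.1) descend from the Hermitian and skew-Hermitian splitting (HSS) [2, 3]. Two of them have the form

$$
\mathscr P=\begin{bmatrix}A&0\\-B&I\end{bmatrix}
\begin{bmatrix}I&\alpha^{-1}B^T\\0&\widehat S\end{bmatrix}.\tag{1.2}
$$

The choice $\widehat S=\alpha^{-1}L$ gives the relaxed or simplified HSS (SHSS) preconditioner [9, 10]. The choice $\widehat S=\beta I$ gives the block product (BP) preconditioner of Liao, Zhang and Zhu [15], who found it faster than SHSS on square domains. Work on this family proceeds by rearranging the factors and tuning the scalars. The underlying question is how much the best arrangement with the best scalars can achieve.

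The answer depends on the domain. The matrix $S$ is ill-conditioned in long channels [12], and on tight rock samples a pressure Laplacian is a far better preconditioner than the identity [17]. A combination of the two with one scalar parameter, as in [8], is provably robust for slender domains of a single width [19] and for periodic arrays of pillars [23]. For more general domains, Xin, Xie and Gong [22] use a Laplacian weighted by the distance to the boundary. These results do not decide whether scalar parameters could suffice on every domain.

Lower bounds are known for methods based on matrix-vector products [13, 16] and on proximal maps [21, 24]. Zhang and White [25] observed that GMRES often reduces the iteration count of the related ADMM splitting to the fourth root of the condition number, and they constructed matrices for which the square root is needed. In these works the hard matrices can be designed freely. For Stokes problems the stencils are fixed and only the domain can be chosen. We are not aware of an earlier lower bound in this setting that allows pressure Poisson solves and arbitrary parameters.

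We prove the following for the *splitting methods* of Definition 2.1, which start from zero and use nonnegative shifts.

1. Let $d\ge2$, let $K$ be large and let $M$ be arbitrary. On some $d$-dimensional domain with $\operatorname{cond}(A)\le K$, and for some right-hand side, every method with at most $M$ operations, $k$ of them pressure solves, has relative error at least
$$\frac12\left(\frac{\sqrt{K/5}-1}{\sqrt{K/5}+1}\right)^k .$$
Thus the standard SHSS bound on the number of pressure solves can be improved asymptotically by a factor of at most $\sqrt5$. The result also covers dimensional splittings and modified augmented Lagrangian preconditioners (Theorem 5.2).

2. On every domain with $N$ cells, SHSS reaches error $\varepsilon$ in $O(N^{1/(d+1)}\log^{d/(d+1)}(1/\varepsilon))$ operations (Theorem 3.2). For $\log(1/\varepsilon)\le\sqrt N$ this is optimal up to logarithmic factors when $d=2$, and also when $d=3$ if the inner solves are inexact (Theorem 5.5).

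3. In the plane, at tolerance $1/4$ and under any bounds on $\operatorname{cond}(A)$, $\operatorname{cond}(S)$ and $N$, the better of BP and SHSS is worst-case optimal up to logarithmic factors (Corollary 5.6).

The hard domains consist of two wide conduits joined by narrow rungs. The matrix $L$ describes an electric current, which leaks through the rungs over a short distance. A viscous flow leaks over a distance that is longer by a factor of order $\sqrt{\operatorname{cond}(A)}$. Every solve has global support and the coefficients are unrestricted, so a propagation argument does not apply directly. We instead construct a difference operator that annihilates all iterates but not the solution.

Section 2 defines the class of methods, and Section 3 gives the upper bounds. Section 4 develops the annihilation argument, which Section 5 applies to two families of domains. Section 6 concludes.

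## 2. Splitting methods

A *domain* is a finite set $\Omega\subset\mathbb Z^d$ of $m\ge2$ cells, connected through nearest neighbours. A *face* of direction $i$ is a point $x+e_i/2$ with $x,x+e_i\in\Omega$. A pressure is a real function on the cells. A velocity is a real function on the faces, extended by zero to all points $x+e_i/2$. With the mesh width scaled out, the staggered scheme is

$$
(Au)(y)=\sum_{j=1}^d\bigl(2u(y)-u(y+e_j)-u(y-e_j)\bigr),\qquad
(B^Tp)(x+\tfrac12e_i)=p(x+e_i)-p(x).
$$

Thus $\|u\|_A^2=u^TAu$ is the sum of all squared differences $(u(y+e_j)-u(y))^2$, and $\|A\|\le4d$. The matrix $-B$ is the divergence, and $L$ is the graph Laplacian of $\Omega$. Ordering the faces by direction gives $A=\operatorname{diag}(A_1,\dots,A_d)$ and $B=[B_1,\dots,B_d]$.

We take $p$ and $g$ with zero mean. On this subspace $L$ and $S$ are positive definite. If $(u^*,p^*)\ne0$ solves (1.1), we measure the error by

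$$
\operatorname{err}(u,p)=\left(\frac{\|u-u^*\|_A^2+\|p-p^*\|_S^2}{\|u^*\|_A^2+\|p^*\|_S^2}\right)^{1/2}.
$$

The letters $c,C$ denote positive constants that depend only on $d$.

**Definition 2.1.** A *splitting method* starts from the velocity $f$ and the pressure $g$. It may form linear combinations of available velocities, or of available pressures, at no cost. Each of the following counts as one *operation*:

- **(O1)** a product with $A$, $B$ or $B^T$;
- **(O2)** a velocity solve $u\mapsto(\alpha I+A)^{-1}u$ with $\alpha\ge0$;
- **(O3)** a pressure solve $p\mapsto(\beta I+L)^{-1}p$ with $\beta\ge0$.

An *extended splitting method* may also use

- **(O4)** the map $(u_i)_{i\le d}\mapsto\bigl(\varphi_i(A_i+\gamma_iB_i^TB_i)u_i\bigr)_{i\le d}$, with arbitrary real functions $\varphi_i$ and real numbers $\gamma_i$.

The output is any available pair $(u,p)$. The order of the operations and all scalars and functions may depend in any way on $\Omega$, $f$, $g$ and the solution.

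Splitting methods include HSS, SHSS, BP, Uzawa, SIMPLE (since $\operatorname{diag}A=2dI$), the Cahouet–Chabard preconditioner [8] and Elman's BFBt preconditioner [14]. Their sums and products are included, with varying parameters and any Krylov acceleration. Operation (O4) adds dimensional splitting [4], relaxed dimensional factorization [5] and the modified augmented Lagrangian preconditioner [6].

For (1.2), the matrix $\mathscr P^{-1}\mathcal A$ is block triangular with diagonal blocks $I$ and $\widehat S^{-1}S$. We accelerate the second block by conjugate gradients (CG).

**Algorithm 2.2.**

1. Apply $k$ steps of CG with preconditioner $\widehat S$ to $Sp=g+BA^{-1}f$, starting from zero.
2. From the result $p_k$ compute $u_k=A^{-1}(f-B^Tp_k)$.

We call this SHSS-CG if $\widehat S=\alpha^{-1}L$, and BP-CG if $\widehat S=\beta I$. The iterates do not depend on $\alpha$ or $\beta$. Both methods use $O(k)$ operations. SHSS-CG uses $k$ pressure solves and BP-CG uses none.

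## 3. Convergence analysis of the SHSS and BP methods

**Lemma 3.1.** *The eigenvalues $\eta_1\ge\eta_2\ge\cdots$ of $L^{-1}S$ lie in $[\lambda_{\max}(A)^{-1},\lambda_{\min}(A)^{-1}]$ and satisfy $\eta_j\le C(m/j)^{2/d}$.*

*Proof.* The $\eta_j$ are the eigenvalues of the compression of $A^{-1}$ to the range of $B^T$. This gives the first assertion. It also gives $\eta_j\le1/a_j$, where $a_1\le a_2\le\cdots$ are the eigenvalues of $A$.

The matrix $A$ is a principal submatrix, of order at most $dm$, of $d$ copies of the Laplacian on $\mathbb Z^d$. Jensen's inequality, applied to each eigenvector of $A$, yields

$$
\operatorname{tr}e^{-tA}\le\frac{dm}{(2\pi)^d}\int_{[-\pi,\pi]^d}e^{-4t\sum_i\sin^2(\xi_i/2)}\,d\xi\le Cmt^{-d/2}.
$$

For $t=1/a_j$ the left side is at least $j/e$. □

The next proof uses the classical treatment of large outlying eigenvalues; see [1, 20].

**Theorem 3.2.** *On every domain with $\operatorname{cond}(A)\le K$, SHSS-CG satisfies*

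$$
\operatorname{err}(u_k,p_k)\le2\sqrt2\left(\frac{\sqrt K-1}{\sqrt K+1}\right)^k.\tag{3.1}
$$

*The same bound holds for BP-CG if $\operatorname{cond}(S)\le K$. On every domain, SHSS-CG reaches error $\varepsilon\le1/4$ within $Cm^{1/(d+1)}\log^{d/(d+1)}(1/\varepsilon)$ operations.*

*Proof.* We have $\|u_k-u^*\|_A=\|p_k-p^*\|_S$. The first two assertions therefore follow from the Chebyshev bound for CG [18] and Lemma 3.1.

For the last one, put $\ell=\log(1/\varepsilon)$ and $J=\lceil(m\ell^d)^{1/(d+1)}\rceil$. If $J\ge m-1$, CG terminates within $J$ steps. Otherwise, multiply $\prod_{j\le J}(1-t/\eta_j)$ by a Chebyshev residual polynomial for the interval $[1/(4d),\eta_{J+1}]$. The first factor vanishes at $\eta_1,\dots,\eta_J$ and is bounded by one on this interval. Hence $J+C(m/J)^{1/d}\ell\le CJ$ steps suffice. □

**Proposition 3.3.** *For every $m$ there are a domain with $m$ cells and a right-hand side for which every splitting method without pressure solves needs at least $(m-3)/2$ operations to reach error $1/2$. This applies to BP with any parameters.*

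*Proof.* Take a staircase of $m$ cells whose steps alternate between $e_1$ and $e_2$. No two faces of the same direction are neighbours, so $A=2dI$. Let $f=0$, and let $g$ be a unit source at one end and a unit sink at the other. Then $|u^*|=1$ on all $m-1$ faces, and $\|p^*\|_S=\|u^*\|_A$. After $M$ operations, every available velocity is supported on at most $M+1$ faces. Hence $\operatorname{err}^2\ge\frac12\bigl(1-\frac{M+1}{m-1}\bigr)$. □

## 4. Decay properties of the iterates

Let $\mathcal F\subset\mathbb Z^d$ be connected and bounded in the directions $2,\dots,d$. Assume that it is invariant under the translation by $se_1$, where $s\ge2$, and under the reflection $x_2\mapsto-x_2$. We use the domains

$$\Omega_T=\{x\in\mathcal F:0\le x_1<s(T+1)\},$$

which are connected in our examples. Vectors on $\Omega_T$ are extended by zero.

The reflection acts on pressures and on velocities, where it also changes the sign of the second component. A vector is *odd* if the reflection maps it to its negative. Odd pressures have zero mean, and (O1)–(O4) preserve oddness.

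*Period $t$* consists of the points with first coordinate in $[st,s(t+1))$. Let $v(t)$ list the values of a vector $v$ in period $t$, and put $(\tau v)(t)=v(t+1)$. For a velocity, let $\nabla u(t)$ list the differences $u(y+e_j)-u(y)$ with $y$ in period $t$. Then $\|u\|_A^2=\sum_t|\nabla u(t)|^2$.

For a polynomial $Q$ and an integer $r\ge2$, we say that $v$ *obeys* $(Q,r)$ if

$$(Q(\tau)v)(t)=0\qquad\text{for } r\le t\le T-r-\deg Q .$$

This property is preserved by linear combinations, by increasing $r$, and by replacing $Q$ with a multiple. Put

$$\chi_\lambda(z)=z^2-2\cosh(2\lambda)z+1 .$$

An operation *has exponents* $\lambda_1,\dots,\lambda_n>0$ if, for all $Q$ and $r$, it maps odd vectors obeying $(Q,r)$ to vectors obeying $(Q\prod_j\chi_{\lambda_j},r+1)$. The list may be empty.

**Lemma 4.1.**

*(a) Suppose that the output of an operation in each period $t\in[2,T-2]$ is a fixed linear function of its input in the periods $t-1,t,t+1$. Then its list of exponents may be taken empty. This applies to (O1).*

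*(b) Let $Z$ be $\alpha I+A$ or $\beta I+L$, and let $\chi=\prod_j\chi_{\lambda_j}$. Suppose that every odd $w$ on $\mathcal F$ with $Zw=0$ in the periods $t_1,\dots,t_2$ satisfies $(\chi(\tau)w)(t)=0$ for $t_1\le t\le t_2-\deg\chi$. Then the solve with $Z$ has exponents $\lambda_j$.*

*Proof.* In (a), the operation commutes with $Q(\tau)$ in the relevant periods. In (b), the rows of $Z$ on $\Omega_T$ and on $\mathcal F$ agree in the periods $2,\dots,T-2$. If $v$ obeys $(Q,r)$, then $w=Q(\tau)Z^{-1}v$ therefore satisfies $Zw=0$ in the periods $r,\dots,T-r-\deg Q$, and the hypothesis applies. □

A *mode of exponent* $\sigma>0$ is an odd pair $(u^\infty,p^\infty)$ on $\mathcal F$ such that

$$Au^\infty+B^Tp^\infty=0,\qquad Bu^\infty=0,\qquad u^\infty(t)=e^{-2\sigma t}u^\infty(0)\ne0 .$$

The following estimate is a finite-interval version of the distance formula in the proof of Müntz's theorem [7].

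**Theorem 4.2.** *Let $(u^\infty,p^\infty)$ be a mode with $|u^\infty(0)|^2\le\Gamma|\nabla u^\infty(0)|^2$, where $\Gamma\ge1$ and $\sigma\Gamma\le10^{-3}$. Choose $(f,g)$ so that the solution of (1.1) on $\Omega_T$ is the restriction of the mode. Suppose that a method uses at most $M$ operations, whose exponents together are $\lambda_1,\dots,\lambda_J$, and that*

$$
T\ge C_0\Bigl(M+\sigma^{-1}+\log(J+2)\sum_j\coth\lambda_j\Bigr)\tag{4.1}
$$

*for a suitable absolute constant $C_0$. Then its output satisfies*

$$
\operatorname{err}(u,p)\ge0.55\,e^{-2\sigma(M+3)}\prod_{j=1}^J\left|\frac{1-\theta_j}{1+\theta_j}\right|,
\qquad\theta_j=\tanh\sigma\,\coth\lambda_j .\tag{4.2}
$$

*Proof.* Put $\zeta=e^{-2\sigma}$, $v_0=\nabla u^\infty(0)$ and $E=|v_0|^2/(1-\zeta^2)$.

We first bound the norm of the solution. The restriction creates new nonzero differences only at the two ends, and each is a value of $u^\infty$ up to sign. Therefore

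$$\|u^*\|_A^2\le E+2|u^\infty(0)|^2\le(1+8\sigma\Gamma)E .$$

For a velocity $v$ on $\Omega_T$ we have $v^TB^Tp^*=-\sum_{t\ge-1}\nabla v(t)\cdot\nabla u^\infty(t)$. Hence $\|p^*\|_S^2\le\zeta^{-2}E$, and

$$\|u^*\|_A^2+\|p^*\|_S^2\le2.02\,E.\tag{4.3}$$

The vectors $f$ and $g$ are odd and obey $(1,2)$. By induction, the output $u$ obeys $(\prod_j\chi_{\lambda_j},M+2)$. Thus $\nabla u$ obeys $(\prod_j\chi_{\lambda_j},r)$ with $r=M+3$.

Put $z_j=e^{-2\lambda_j}$ and $n_j=\lceil\log(20J)/(2\lambda_j)\rceil$, so that $z_j^{n_j}\le1/(20J)$. Define

$$
Q_0(z)=\sum_{0\le t<1/\sigma}\zeta^tz^t,\qquad
Q_j(z)=\frac{z-z_j}{1-z_jz}\bigl(1-(z_jz)^{n_j}\bigr)^2,\qquad
Q=\prod_{j=0}^JQ_j .
$$

For $j\ge1$, $Q_j$ is a polynomial of degree $2n_j$ that vanishes at $z_j$ and $1/z_j$. It is therefore divisible by $\chi_{\lambda_j}$. Condition (4.1) gives $T\ge2r+\deg Q$, and so $(Q(\tau)\nabla u)(r)=0$. On the other hand, $(Q(\tau)\nabla u^*)(r)=\zeta^rQ(\zeta)v_0$. Let $\|Q\|_2$ be the Euclidean norm of the coefficients of $Q$. The Cauchy–Schwarz inequality gives

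$$\|u-u^*\|_A\ge\zeta^r|v_0|\,|Q(\zeta)|/\|Q\|_2 .\tag{4.4}$$

For $j\ge1$ and $|z|=1$ we have $|Q_j(z)|\le(1+z_j^{n_j})^2$. By Parseval's identity,

$$\|Q\|_2\le\|Q_0\|_2\prod_{j\ge1}(1+z_j^{n_j})^2 .$$

Moreover,

$$
Q_0(\zeta)=\|Q_0\|_2^2\ge\frac{1-e^{-4}}{1-\zeta^2},\qquad
|Q_j(\zeta)|\ge\left|\frac{1-\theta_j}{1+\theta_j}\right|(1-z_j^{n_j})^2 .
$$

The product of the numbers $(1-z_j^{n_j})^2/(1+z_j^{n_j})^2$ is at least $1-4\sum_jz_j^{n_j}\ge0.8$. Insert these bounds in (4.4) and use (4.3). Since $0.8\sqrt{(1-e^{-4})/2.02}>0.55$, we obtain (4.2). □

## 5. Lower bounds for Stokes problems

Let $2\le W\le W'$ be integers. The conduits will have the cross-section

$$\omega=\{0,\dots,W-1\}\times\{0,\dots,W'-1\}^{d-2}.$$

Put $\nu=|\omega|$ and $G=\mathbf 1^TA_\omega^{-1}\mathbf 1$, where $A_\omega$ is the Dirichlet Laplacian on $\omega$. The Poiseuille profile $\phi=A_\omega^{-1}\mathbf 1/G$ has sum one and energy $\phi^TA_\omega\phi=1/G$.

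We have $c\nu W^2\le G\le C\nu W^2$. The upper bound follows from $A_\omega\succeq cW^{-2}I$, and the lower bound from the first sine eigenvector. For $d=2$, direct calculation gives $G/\nu=(W+1)(W+2)/12$. For $d\ge3$, insert the planar maximizer, constant in the other directions, in $G=\max_v(2\cdot\mathbf 1^Tv-v^TA_\omega v)$. In both cases

$$\liminf_{W'\to\infty}G/\nu\ge(W+1)(W+2)/12.\tag{5.1}$$

Finally, let $\mu_W=4\sin^2\frac{\pi}{2W+2}\le1$. This is the least eigenvalue of the Dirichlet Laplacian on a path of $W$ points.

### 5.1. Bounds in terms of the condition number

Fix integers $s\ge5$ and $h\ge2$. The *chain* $\mathcal F$ consists of the following cells, their translates by multiples of $se_1$, and their reflections:

- a *chamber*: $1\le x_1\le s-1$ and $(x_2-h-1,x_3,\dots,x_d)\in\omega$;
- a *bridge*: $(x_1,h,0,\dots,0)$ with $|x_1|\le1$;
- a *rung*: $(0,x_2,0,\dots,0)$ with $|x_2|<h$.

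The middle cell of a bridge is a *junction*. Each chamber meets each of its two bridges in a single face, called an *inlet*.

A face along a rung has a zero neighbour in direction $e_1$. All other faces lie in runs of at most $W$ consecutive faces in direction $e_2$. Hence every velocity satisfies

$$|\nabla u(t)|^2\ge\mu_W|u(t)|^2.\tag{5.2}$$

In particular $\operatorname{cond}(A)\le4d/\mu_W$ on $\Omega_T$, and we may take $\Gamma=1/\mu_W$ in Theorem 4.2.

**Lemma 5.1.** *The chain has the following properties.*

*(a) It has a mode with $4\sinh^2\sigma=a/(2(d-1)h+2)$. Here $a$ is independent of $h$, and $0<a\le s/G+C_\omega$ with $C_\omega$ depending only on $\omega$.*

*(b) The operations (O1), (O2) and (O4) have no exponents.*

*(c) Every pressure solve has one exponent $\lambda$, and $4\sinh^2\lambda\ge(s-2)/(\nu h)$.*

*Proof.* The matrix $A$ does not couple the following three kinds of sets to one another: the faces of a chamber together with its inlets, the two faces inside a bridge, and the $2h$ faces along a rung. The same holds for $A_i+\gamma_iB_i^TB_i$, and hence for any function of it. Each set meets at most two consecutive periods, so Lemma 4.1(a) gives (b).

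For (a), consider the fields on one chamber and its inlets that are divergence free in the chamber and carry unit flux from left to right. Let $v$ be the one of least energy, and call this energy $a'$. We can use the profile $\phi$ on all $s-2$ interior sections and route the flux to the inlets within the first and last columns. This shows that $a'\le s/G+C_\omega$.

For a sequence $\Phi$, let $u[\Phi]$ be the odd divergence-free field that equals $\Phi_tv$ in the upper chamber of period $t$. The two faces inside the $t$-th upper bridge carry $\Phi_{t-1}$ and $\Phi_t$, and the rung carries $\Phi_t-\Phi_{t-1}$. The bridge has energy

$$(2d-1)(\Phi_{t-1}^2+\Phi_t^2)+(\Phi_t-\Phi_{t-1})^2,$$

and half the rung has energy $(2(d-1)h+1)(\Phi_t-\Phi_{t-1})^2$. Thus, for finitely supported $\Psi$,

$$
\tfrac12u[\Psi]^TAu[\Phi]=\sum_t\bigl(a\Phi_t\Psi_t+b(\Phi_t-\Phi_{t-1})(\Psi_t-\Psi_{t-1})\bigr),
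$$

where $a=a'+4d-2$ and $b=2(d-1)h+2$. The sum vanishes for $\Phi_t=e^{-2\sigma t}$ if $4\sinh^2\sigma=a/b$. Put $u^\infty=u[\Phi]$ for this sequence.

A finitely supported odd divergence-free field is the sum of some $u[\Psi]$ and divergence-free fields inside chambers. The latter are $A$-orthogonal to $u^\infty$ by the minimality of $v$. Even fields are $A$-orthogonal to $u^\infty$ by symmetry. Hence $Au^\infty$ has zero circulation around every cycle of cells, and it equals $-B^Tp^\infty$ for some $p^\infty$. Replacing $p^\infty$ by its odd part proves (a).

For (c), an odd pressure vanishes at $x_2=0$, so we work in the upper half. In $(\beta I+L)w=0$, eliminate all cells except the junctions. Then $w(t)$ is a fixed linear function of the junction values $w_t,w_{t+1}$, and

$$\kappa_1(2w_t-w_{t-1}-w_{t+1})+\kappa_0w_t=0,\qquad\kappa_1>0 .$$

For $\beta=0$ we have $\kappa_0=1/h$, and $\kappa_1$ is the electric conductance between consecutive junctions through a chamber. They are separated by $s-2$ disjoint cuts of $\nu$ edges, so $\kappa_1\le\nu/(s-2)$.

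Increasing $\beta$ decreases every entry of the nonnegative inverse of the eliminated block. It therefore decreases $\kappa_1$ and increases the row sum $\kappa_0$. Lemma 4.1(b) applies with $4\sinh^2\lambda=\kappa_0/\kappa_1$. □

**Theorem 5.2.** *Let $d\ge2$, $K\ge K_0(d)$ and $M\ge1$. There are a domain with $\operatorname{cond}(A)\le K$ and a right-hand side with the following property. Every extended splitting method that uses at most $M$ operations, $k$ of them pressure solves, has*

$$
\operatorname{err}(u,p)\ge\frac12\left(\frac{\sqrt{K/5}-1}{\sqrt{K/5}+1}\right)^k .
$$

*Proof.* Let $W$ be the largest integer with $4d/\mu_W\le K$. As $K\to\infty$,

$$
\frac{(d-1)(W+1)(W+2)}{6K}\longrightarrow\frac{\pi^2(d-1)}{24d}\ge\frac{\pi^2}{48}>\frac15 .
$$

By (5.1), for large $K$ we can choose $W'$ so that $2(d-1)G/\nu>K/5$. By Lemma 5.1, we can then choose $s$ so that

$$
\frac{\sinh^2\sigma}{\sinh^2\lambda}\le\frac{a\nu}{2(d-1)(s-2)}<\frac5K
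$$

for all $h$ and all pressure solves.

Now $\tanh\sigma\coth\lambda\le\sinh\sigma+\sinh\sigma/\sinh\lambda$, and $\sigma\to0$ as $h\to\infty$. We can therefore fix $h$ so that

$$\theta_j\le\sqrt{5/K}<1\ \text{ for all }j,\qquad\sigma\Gamma\le10^{-3},\qquad0.55\,e^{-2\sigma(M+3)}\ge\tfrac12 .$$

By Lemma 5.1(c), a single $T$ satisfies (4.1) for all methods with at most $M$ operations. Apply Theorem 4.2 with $J=k$. □

### 5.2. Bounds in terms of the problem size

The chain contains too many cells to match the last assertion of Theorem 3.2, so we need a more compact domain. Let $d\in\{2,3\}$, $W'=W$ and $s=2$. The *comb* $\mathcal F$ consists of

- the *channel* $\{x:(x_2-h,x_3,\dots,x_d)\in\omega\}$ and its reflection;
- the rungs $(x_1,x_2,0,\dots,0)$ with $x_1$ even and $|x_2|<h$.

A face between a rung and a channel is a *mouth*. The domain $\Omega_T$ has $(T+1)(4\nu+2h-1)$ cells. Inequality (5.2) still holds: for a run of channel faces ending in a mouth, the zero neighbour of the mouth in direction $e_1$ supplies the missing boundary difference.

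Let $\rho$ be one plus the largest effective resistance between two points of $\omega$. Then $\rho=W$ for $d=2$, and $\rho\le C\log W$ for $d=3$ [11]. In both cases $W^2\le\nu\rho$.

We shall use the following fact. Let $Z$ be the Laplacian of a connected graph plus a nonzero nonnegative diagonal matrix, whose entries are viewed as conductances to the ground. Then

$$
\lambda_{\min}(Z)^{-1}\le\operatorname{tr}Z^{-1}=\sum_x(\text{effective resistance from $x$ to the ground}).\tag{5.3}
$$

**Lemma 5.3.** *If $\delta=\sqrt{\rho/h}$ is sufficiently small, the comb has a mode with*

$$\frac{c}{W\sqrt{\nu h}}\le\sigma\le\frac{C}{W\sqrt{\nu h}} .$$

*In particular $\sigma/\mu_W\le C\delta$.*

*Proof.* Along a rung we take a constant velocity $q$ and the pressure $-2(d-1)qx_2$. All equations inside the rung then hold. The equations in the upper channel and at its mouths become

$$A'u+B'^Tp+R\,\Pi u=0,\qquad B'u=0,\qquad R=2(d-1)(h-1).$$

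Here $\Pi$ is the coordinate projection onto the mouths, and $B'$ consists of the rows of $B$ at the channel cells. The matrix $A'$ is obtained by restricting $A$ to the channel faces and mouths and lowering its diagonal by one at the mouths.

We seek $u=e^{-\sigma x_1}v$ and $p=e^{-\sigma x_1}\pi$, with $v,\pi$ of period two. This gives the finite system

$$A_\sigma v+B_{-\sigma}^T\pi+R\,ee^Tv=0,\qquad B_\sigma v=0,\tag{5.4}$$

where $e^Tv$ is the value at the mouth. In the Euclidean norm,

$$\|A_\sigma-A_0\|+\|B_\sigma-B_0\|\le C|\sigma|\quad(|\sigma|\le1),\qquad cW^{-2}I\preceq A_0\preceq4dI .$$

The matrix $B_0B_0^T$ is the Laplacian of the periodic cell, grounded by a unit conductance at the mouth. By (5.3), $B_0$ is onto and $\|B_0^\dagger\|^2\le2\nu(1+\rho)$.

Put $\sigma_0=(2RG)^{-1/2}$. Then $W^2\sigma_0\le W\sqrt{\nu\rho}\,\sigma_0\le C\delta$. For $|\sigma|\le2\sigma_0$, the matrix

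$$Y_\sigma=\bigl(I+B_0^\dagger(B_\sigma-B_0)\bigr)^{-1}$$

maps $\ker B_0$ onto $\ker B_\sigma$, and $Y_\sigma=I+O(\delta)$ in the $A_0$-norm. Consequently the bilinear form $(Y_{-\sigma}v')^TA_\sigma Y_\sigma v$ on $\ker B_0$ differs from $v'^TA_0v$ by at most $C\delta\|v\|_{A_0}\|v'\|_{A_0}$.

Let $F(v)$ be the sum of $v$ over the section $x_1=1/2$. Then $|F(v)|\le\sqrt G\,\|v\|_{A_0}$ for every $v$. For small $\delta$ there is a unique $v_\sigma\in\ker B_\sigma$, continuous in $\sigma$, such that

$$v'^TA_\sigma v_\sigma=F(v')\qquad\text{for all }v'\in\ker B_{-\sigma}.$$

For $\sigma=0$ it is the Poiseuille flow with profile $G\phi/2$, so $F(v_0)=G/2$. The perturbation bounds above give $F(v_\sigma)=\frac G2(1+O(\delta))$.

Summing the divergence over two columns shows that

$$e^Tv=(1-e^{2\sigma})e^{-\sigma/2}F(v)\qquad\text{for }v\in\ker B_\sigma .$$

Hence, for $v'\in\ker B_{-\sigma}$,

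$$v'^T(A_\sigma+R\,ee^T)v_\sigma=\bigl(1-4R\sinh^2\!\sigma\;F(v_\sigma)\bigr)F(v').$$

The bracket equals $1-(\sigma/\sigma_0)^2(1+O(\delta))$, so it vanishes for some $\sigma\in[\sigma_0/2,2\sigma_0]$. For this $\sigma$, the vector $(A_\sigma+Ree^T)v_\sigma$ lies in the range of $B_{-\sigma}^T$. This solves (5.4), and odd reflection gives the mode. □

**Lemma 5.4.** *Let $d=2$ and $h\ge W$. On the comb, every operation (O1)–(O3) has at most $2W$ exponents, and these satisfy*

$$\sum_j\coth\lambda_j\le C\bigl(W\log W+\sqrt{Wh}\bigr).$$

*Proof.* Products are covered by Lemma 4.1(a). Let $Z$ be $\alpha I+A_1$, $\alpha I+A_2$ or $\beta I+L$, and consider $Zw=0$ in the upper half with the parity imposed by oddness. The unknowns on a rung, if any, are fixed multiples of the adjacent channel unknown. After their elimination, the columns $w_n$ of channel unknowns satisfy

$$w_{n-1}+w_{n+1}=D_nw_n .$$

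The symmetric matrices $D_n$ have order at most $W$ and depend only on the parity of $n$. The matrix

$$H=\begin{bmatrix}D_0&-2I\\-2I&D_1\end{bmatrix}$$

is the Laplacian of a ladder graph with edge weights at least one, plus a nonnegative diagonal. For the velocity components this diagonal has an entry at least $1$, at the outer wall. For the pressure it has an entry at least $1/h$, next to the mouth.

Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $H$. By (5.3), $\mu_1\ge c/(Wh)$. The ladder has a Hamiltonian path with at most $2W$ vertices, and comparison with this path gives $\mu_j\ge(j-1)^2/W^2$.

Let $H_\lambda$ be obtained from $H$ by replacing $-2I$ with $-2\cosh\lambda\,I$. Its Schur complement is $D_0-4\cosh^2\!\lambda\,D_1^{-1}$. The number of nonpositive eigenvalues of $H_\lambda$ therefore equals the number of eigenvalues of $D_0D_1$ that are at most $4\cosh^2\lambda$.

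Since $H\succ0$, the eigenvalues of $D_0D_1$ have the form $4\cosh^2\lambda_j$ with $0<\lambda_1\le\lambda_2\le\cdots$. Since $H_\lambda\succeq H-4\sinh^2(\lambda/2)I$, we have $4\sinh^2(\lambda_j/2)\ge\mu_j$. Thus $\coth\lambda_j\le1+\mu_j^{-1/2}$, and summation gives the stated bound.

Finally, the recurrence implies

$$w_{n-2}+2w_n+w_{n+2}=D_{n+1}D_nw_n .$$

The matrices $D_0D_1$ and $D_1D_0$ have the same characteristic polynomial. By the Cayley–Hamilton theorem,

$$\prod_j\bigl(\tau^2+2\tau+1-4\cosh^2\!\lambda_j\,\tau\bigr)=\prod_j\chi_{\lambda_j}(\tau)$$

annihilates $w$ in the range required by Lemma 4.1(b). For a velocity solve, join the lists of the two components. □

We call the inner solves *inexact with tolerance $\varepsilon_{\rm in}$* if (O2) and (O3) may return any vector whose relative residual is at most $\varepsilon_{\rm in}$.

**Theorem 5.5.** *Let $N$ be sufficiently large, let $0<\varepsilon\le1/4$, and suppose that $\ell=\log(1/\varepsilon)\le\sqrt N$.*

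*(a) There are a planar domain with at most $N$ cells and a right-hand side for which every splitting method needs at least*

$$c\,N^{1/3}\ell^{2/3}(\log N)^{-4/3}$$

*operations to reach error $\varepsilon$.*

*(b) Let $d=3$ and $0<\varepsilon_{\rm in}\le1/2$. There are a domain with at most $N$ cells, a right-hand side and admissible inexact inner solves for which every splitting method needs at least*

$$c\,N^{1/4}\ell^{3/4}(\log N)^{-1/8}\big/\log(1/\varepsilon_{\rm in})$$

*operations to reach error $\varepsilon$.*

*Proof.* (a) Take the comb with large $W$ and $h=\lceil W\log^2W\rceil$. By Lemma 5.3, $\sigma$ is of order $1/(W^2\log W)$, and $\sigma\Gamma\le10^{-3}$. By Lemma 5.4, each operation contributes at most $CW\log W$ to $\sum_j\coth\lambda_j$ and at most $C/W$ to $\sum_j\theta_j$.

For $M\le cW\ell$, condition (4.1) holds with

$$T=\lceil CW^2\ell\,\log W\,\log(W\ell)\rceil .$$

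Theorem 4.2 then gives $\operatorname{err}\ge0.55\,e^{-C(M+1)/W}$. This exceeds $\varepsilon$ if $c$ is small and $W$ is large. The domain has at most $CW^3\ell\log^4(W\ell)$ cells. It remains to choose $W=\lfloor c(N/\ell)^{1/3}(\log N)^{-4/3}\rfloor$.

(b) Take $h=\lceil C_1\log W\rceil$, with $C_1$ so large that Lemma 5.3 applies and $\sigma\Gamma\le10^{-3}$. Then $\sigma$ is of order $1/(W^2\sqrt h)$.

Apply (5.3) to the upper half of each period, grounded at $x_2=0$. This shows that $L\succeq c(W^2h)^{-1}I$ on odd pressures. Together with (5.2), it bounds the condition number of every shifted matrix on odd vectors by $CW^2h$. We may therefore let each inner solve return a Chebyshev iterate of degree at most $CW\sqrt h\log(1/\varepsilon_{\rm in})$ [18].

A method with $M$ operations now consists of

$$M'\le CMW\sqrt h\log(1/\varepsilon_{\rm in})$$

products and has no exponents. Take $T=\lceil C\ell/\sigma\rceil$. If $M'\le\ell/(5\sigma)$, Theorem 4.2 gives an error greater than $\varepsilon$. Hence reaching error $\varepsilon$ requires $M\ge cW\ell/\log(1/\varepsilon_{\rm in})$. The domain has at most $CW^4\ell\sqrt{\log W}$ cells, and we choose $W=\lfloor c(N/\ell)^{1/4}(\log N)^{-1/8}\rfloor$. □

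**Corollary 5.6.** *Consider the planar domains with $\operatorname{cond}(A)\le K_1$, $\operatorname{cond}(S)\le K_2$ and at most $N$ cells. Suppose that*

$$X=\min\{\sqrt{K_1},\sqrt{K_2},N^{1/3}\}$$

*is sufficiently large. One of SHSS-CG and BP-CG reaches error $1/4$ on all these domains within $CX$ operations. On one of the domains, for a suitable right-hand side, every splitting method needs at least $cX/\log^3X$ operations.*

*Proof.* The upper bound is Theorem 3.2. For the lower bound, take the domain in the proof of Theorem 5.5(a) with $\varepsilon=1/4$. It requires $cW$ operations, has $\operatorname{cond}(A)\le CW^2$, and contains at most $CW^3\log^4W$ cells. It suffices to prove

$$\operatorname{cond}(S)\le CW^2\log^6W,\tag{5.5}$$

since we can then choose $W=\lfloor cX/\log^3X\rfloor$.

Let $p$ have zero mean, and let $\bar p=\bar p(x_1)$ be its average over each period. Each period is connected and has at most $6h$ cells. Therefore

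$$\|p-\bar p\|\le Ch\|B^Tp\|\le Ch\|p\|_S .$$

Put $\xi^2=\sum_{x_1}\bar p(x_1)^2$. Define a velocity $u$ in the upper channel with the profile $-\phi\sum_{n\le x_1}\bar p(n)$ on the section $x_1+\frac12$. The full sum vanishes, so $Bu=\bar p\,\phi$ in that channel. It follows that

$$\bar p^TBu=\xi^2,\qquad\|Bu\|\le C\xi W^{-1/2},\qquad\|u\|_A\le C\xi TW^{-3/2}.$$

Now $\xi^2\le\|p\|_S\|u\|_A+\|p-\bar p\|\,\|Bu\|$ and $T\le CW^2\log^2W$. Hence $\xi\le CW^{1/2}\log^2W\,\|p\|_S$. Since $\|\bar p\|\le C\sqrt h\,\xi$, we obtain $\|p\|\le CW\log^3W\,\|p\|_S$.

Finally, $\|Bv\|^2\le2\|v\|_A^2$ for every velocity $v$, so $S\preceq2I$. This proves (5.5). □

**Remark 5.7.** The lower bounds concern the worst domain. They are consistent with the good performance of BP on squares in [15]. Definition 2.1 excludes negative or complex pressure shifts, auxiliary starting vectors, multigrid, spatially varying weights, and coupled solves with $A+\gamma B^TB$. The last of these occur in shift-splitting and in the ideal augmented Lagrangian method. Operation (O4) is covered by Theorem 5.2 but not by Theorem 5.5. We have not determined the optimal size exponent for $d=3$ with exact inner solves.

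## 6. Conclusions

For the staggered Stokes discretization, no arrangement of shifted velocity and pressure solves with nonnegative scalar parameters is robust on all domains. In terms of $\operatorname{cond}(A)$, SHSS-CG is asymptotically within a factor $\sqrt5$ of the best worst-case number of pressure solves. In terms of the number of cells it is optimal in the plane up to logarithmic factors, and BP-CG has the same property in terms of $\operatorname{cond}(S)$ at tolerance $1/4$. Neither method needs a parameter to be tuned. Robustness with respect to the geometry requires an operation outside Definition 2.1, and the weighted pressure Laplacian of [22] is one such operation.
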